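# VAMO as Noisy SGD: A Short Convergence Proof without Smoothing or a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

VAMO, due to Chen and Ma (2025), corrects a first-order (FO) mini-batch gradient with zeroth-order (ZO) estimates taken at a snapshot. Its convergence theorem was proved with smoothed objectives, a recursion for the distance to the snapshot, and a Lyapunov function with recursively defined weights. We give a short, self-contained proof that uses none of these. Within an epoch, VAMO is SGD with one fixed bound on its noise, and one inequality charges that bound to the progress of the epoch. We recover the original theorem with its exact coefficients, for every admissible sequence of step sizes. The rate $O(1/T+1/b)$ follows, for $T$ iterations and batch size $b$. The argument also covers the multi-point estimator. For that estimator, a quadratic example shows that the $O(1/b)$ term does not vanish as was claimed.

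## 1 Introduction

The basic analysis of nonconvex Stochastic Gradient Descent (SGD) takes a few lines: apply smoothness to one step, bound the noise, and sum (Ghadimi and Lan, 2013). The Stochastic Variance Reduced Gradient method (SVRG) of Johnson and Zhang (2013) needs more. Its advantage comes from a cancellation between gradients at the iterate and at a snapshot, so its analysis follows the distance between these points. ZO versions usually add a further layer, because their estimators are unbiased only for a smoothed objective.

VAMO combines an FO gradient with a ZO correction, and the proof of its main theorem (Chen and Ma, 2025, Theorem 1) inherits both layers. Yet the resulting rate, $O(1/T+1/b)$, has the form of the bound for SGD with a constant step size. Can the theorem be proved in the same way as that bound?

In this work we show that it can, by two observations. First, the ZO correction is centered over the mini-batch whatever the bias of its terms. Only its size matters, and Taylor's inequality bounds that size through the gradient at the snapshot. This gives **one noise level for the whole epoch**. Second, a large snapshot gradient cannot disappear at once: either the gradients stay large for a while, or the iterates travel far. **Comparing the snapshot with a single later iterate** makes this precise and finishes the proof. No cancellation between the FO and ZO terms is used.

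## 2 Related Work

**First-order optimization.** Our descent inequality is that of Ghadimi and Lan (2013). The Lyapunov function $f(\mathbf x_k)+c_k\|\mathbf x_k-\mathbf x_0\|^2$ is the one used by Reddi et al. (2016). Li and Li (2018; 2022) avoid it for proximal SVRG by proving descent over a whole epoch, and theirs is the closest precedent for our approach. Their estimation error is controlled by the distance to the snapshot plus a constant. VAMO's error also has a term proportional to the snapshot gradient. Lei et al. (2026) treat SVRG as SGD plus a centered correction in order to study stability. Splitting a displacement into a sum of gradients and a martingale is standard for local SGD (e.g., Karimireddy et al., 2020).

**Zeroth-order optimization.** Bounding the second moment of a finite difference by Taylor's inequality is classical (Nesterov and Spokoiny, 2017; Gao et al., 2018), and we include the short calculation. Liu et al. (2018) analyze ZO-SVRG by combining randomized smoothing with the Lyapunov function above. Ji et al. (2019) give improved ZO variance-reduced algorithms and analyses.

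**Hybrid zeroth-order and first-order algorithms.** A coefficient on the FO correction of SVRG was studied by Yin et al. (2023). Chen and Ma (2025) place such a coefficient on a ZO correction and adapt the proof of Liu et al. (2018). We know of no other proof of their theorem. Table 1 compares their argument with ours.

*Table 1: Ingredients of the two proofs.*

| | Chen and Ma (2025) | This paper |
|---|---|---|
| ZO estimator | Smoothed functions, with cited bounds on smoothness, bias and variance | Taylor's inequality |
| Noise bound | Depends on the current gradient and the distance to the snapshot | One number per epoch |
| Distance to the snapshot | Recursion with Young parameters $\beta_k$ | Bounded once, at one iterate |
| Quantity telescoped | Lyapunov function with recursive weights $c_k$ | $f$ itself |
| Multi-point estimator | Second derivation | Same proof |

## 3 Preliminaries

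The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $f^*=\inf f>-\infty$. No convexity is assumed.

### 3.1 Assumptions

We keep the two assumptions of Chen and Ma.

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (Bounded variance).** For all $\mathbf x$, $\ \frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2$.

Assumption 1 gives Taylor's inequality for each $f_i$, and likewise for $f$:

$$
|f_i(\mathbf y)-f_i(\mathbf x)-\langle\nabla f_i(\mathbf x),\mathbf y-\mathbf x\rangle|\le\tfrac L2\|\mathbf y-\mathbf x\|^2. \tag{1}
$$

### 3.2 Convergence Notion

We bound $\mathbb E\|\nabla f(\bar{\mathbf x})\|^2$ at the output $\bar{\mathbf x}$ in terms of $\Delta=\mathbb E[f(\bar{\mathbf x}_0)-f^*]$. By conditioning, we may take the starting point $\bar{\mathbf x}_0$ to be deterministic. Every iterate is then a bounded random vector, so all moments below are finite.

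### 3.3 ZO Gradient Estimation

For $\mu>0$ and independent directions $\mathbf u_{i,j}$, uniform on the unit sphere, let

$$
\hat\nabla f_i(\mathbf x)=\frac{d}{\mu q}\sum_{j=1}^q\big[f_i(\mathbf x+\mu\mathbf u_{i,j})-f_i(\mathbf x)\big]\mathbf u_{i,j}.
$$

The two-point estimator is the case $q=1$. Put $\kappa=1+(d-1)/q$, so that $\kappa=d$ in this case.

### 3.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$ for the mean-square norm. Mini-batches have size $b$ and are drawn uniformly, with or without replacement. Set $\delta_n=0$ if they are drawn without replacement and $b=n$. Otherwise set $\delta_n=1$. Sums over steps start at $0$ and, unless restricted, end at $m-1$.

## 4 VAMO as SGD with a Fixed Noise Level

### 4.1 From Hybrid SVRG to SGD

> **Algorithm 1: VAMO** (Chen and Ma, 2025).
>
> **Input:** $\bar{\mathbf x}_0$, step sizes $\eta_0,\dots,\eta_{m-1}>0$, mixing coefficient $\alpha\ge0$, and $T=Sm$.
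>
> For each epoch $s=1,\dots,S$:
>
> 1. Set $\mathbf x_0=\bar{\mathbf x}_{s-1}$ and draw new directions. Let $\mathbf h_i=\hat\nabla f_i(\mathbf x_0)$ and $\bar{\mathbf h}=\frac1n\sum_i\mathbf h_i$.
> 2. For $k=0,\dots,m-1$, draw a new mini-batch $\mathcal I_k$ and set
> $$\mathbf v_k=\frac1b\sum_{i\in\mathcal I_k}\big[\nabla f_i(\mathbf x_k)-\alpha(\mathbf h_i-\bar{\mathbf h})\big],\qquad \mathbf x_{k+1}=\mathbf x_k-\eta_k\mathbf v_k .$$
> 3. Set $\bar{\mathbf x}_s=\mathbf x_m$.
>
> **Output:** $\bar{\mathbf x}$, uniform among the $T$ points $\mathbf x_k$ with $k<m$, over all epochs.

The same estimates $\mathbf h_i$ enter the full average and the mini-batch average. The original proof uses this convention when it averages the correction over $\mathcal I_k$ alone.

Three constants govern the analysis:

$$
a=\frac{\delta_n\kappa\alpha^2}{b},\qquad
\nu=\sqrt{\frac{\delta_n}{b}}\Big(\sigma+\alpha\sqrt\kappa\,\sigma+\frac{\alpha dL\mu}{2}\Big),\qquad
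Q=\sum_k\eta_k^2 .
$$

Appendix A shows that $\mathbf v_k-\nabla f(\mathbf x_k)$ is centered and has mean-square norm at most $\nu+\sqrt a\,\|\nabla f(\mathbf x_0)\|_{\mathbb E}$. This bound does not depend on $k$.

### 4.2 Convergence Analysis

A noiseless step lowers $f$ by at least $\eta_k-\frac L2\eta_k^2$ times the squared gradient norm. We keep a part $\gamma_k$ of this coefficient and spend the remainder $p_k$ on the noise.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $q\ge1$. Write $\eta_k-\frac L2\eta_k^2=\gamma_k+p_k$, and suppose that $\gamma_k,p_k>0$ for all $k$. Suppose also that, for some $\tau\in\{0,\dots,m-1\}$,*

$$
8aLQW\le1,\qquad\text{where}\quad W=\frac1{\sum_{k\le\tau}p_k}+L^2\sum_{k<\tau}\frac{\eta_k^2}{p_k}. \tag{2}
$$

*Put $\chi_k=\frac32L\nu^2\eta_k^2$ for $k<m$, $\ \chi_m=\sum_k\chi_k$, and $\bar\gamma=\min_k\gamma_k$. Then*

$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|^2\le\frac{\Delta}{T\bar\gamma}+\frac{S\chi_m}{T\bar\gamma}. \tag{3}
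$$

Appendix B contains the proof.

Inequality (3) has the form of the main theorem of Chen and Ma. Their coefficients, which are defined in their proof, are as follows. Take $q=1$, so that $a=\delta_nd\alpha^2/b$. For arbitrary $\beta_k>0$, let $c_m=0$ and

$$
\begin{aligned}
c_k&=(1+\beta_k\eta_k)c_{k+1}+\Big(\frac L2+c_{k+1}\Big)\frac{12(4d+1)L^2\delta_n\alpha^2}{b}\,\eta_k^2,\\
\gamma_k^{\rm CM}&=\Big(1-\frac{c_{k+1}}{\beta_k}\Big)\eta_k-4\Big(\frac L2+c_{k+1}\Big)\big(2\alpha^2-2\alpha+1+24a\big)\eta_k^2,\\
\chi_k^{\rm CM}&=\Big(\frac L2+c_{k+1}\Big)\frac{4(1-\alpha)^2\sigma^2+96\delta_nd\alpha^2\sigma^2+9\delta_n\alpha^2d^2L^2\mu^2}{b}\,\eta_k^2 .
\end{aligned}
$$

Their proof divides by $\min_k\gamma_k^{\rm CM}$ and so requires it to be positive. We need no other condition.

**Corollary 1 (Theorem 1 of Chen and Ma).** *Let Assumptions 1 and 2 hold, let $q=1$, and suppose that every $\gamma_k^{\rm CM}$ is positive. Then $\gamma_k=\gamma_k^{\rm CM}$ satisfies the hypotheses of Theorem 1, and $\chi_k\le\chi_k^{\rm CM}$. In particular, (3) holds with the coefficients $\gamma_k^{\rm CM}$ and $\chi_k^{\rm CM}$.*

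Appendix C verifies this by comparing numbers, with no further reference to the iterates. The $c_k$ occur there only because they are part of the statement. They are not needed to obtain a rate, since we can simply take $p_k=\eta_k/4$.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Let $\eta_k=\rho/L$, where $0<\rho\le1$ and $32a\rho(1+2m\rho)\le1$. Then*

$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|^2\le\frac{4L\Delta}{\rho T}+6\rho\nu^2. \tag{4}
$$

*In particular, if $q=1$, $\alpha=1/d$, $\mu=1/\sqrt T$, $\rho\le1/64$ and $m\le bd/(128\rho^2)$, then*

$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|^2\le\frac{4L\Delta}{\rho T}+\frac{3\rho L^2}{bT}+\frac{48\rho\sigma^2}{b}
=O\Big(\frac1T+\frac1{bT}+\frac1b\Big).
$$

Appendix D contains the proof.

This is the rate in Corollary 1 of Chen and Ma. Their derivation takes $\rho\le1/160$ and uses $(1+\theta)^m\le e$ for a number $\theta\ge\rho$. This forces $m\le1+1/\rho$, which lies inside our range. When $\delta_n=1$ and $\rho$ is fixed, no choice of $\beta_k$ keeps their coefficients positive beyond $m=O(\sqrt{bd})$; see the remark in Appendix C. Corollary 2 allows $m$ of order $bd$.

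## 5 VAMO with Multi-Point ZO Gradient Estimation

The number of directions enters Theorem 1 only through $\kappa$, so no second analysis is needed.

Theorem 2 of Chen and Ma asserts that $q$ directions improve the term $O(1/b)$ to $O((1-q/d)^2/b)$. We do not recover this assertion, because it is false at $q=d$. Their calculation produces the factor $24\delta_nq/d+(1-q/d)^2$, and its first summand is dropped in the last step. When $\delta_n=1$ this factor lies between $1$ and $24$ for $1\le q\le d$. The calculation therefore supports the rate in part (i) below.

**Theorem 2.** *Let $1\le q\le d$, $\alpha=q/d$, $\mu=1/(q\sqrt T)$ and $\eta_k=\rho/L$, where $0<\rho\le1$.*

*(i) If Assumptions 1 and 2 hold and $64q\rho(1+2m\rho)\le bd$, then*

$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|^2\le\frac{4L\Delta}{\rho T}+\frac{3\rho L^2}{bT}+\frac{72\rho\sigma^2}{b}.
$$

*(ii) Let $q=d\ge2$ and $b=1$. There is a problem satisfying both assumptions, with $n=2$ and $L=\sigma=1$, such that for all $m$, $S$ and $\bar{\mathbf x}_0$,*

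$$
\mathbb E\|\nabla f(\bar{\mathbf x})\|^2\ge\Big(1-\frac1T\Big)\frac{\rho^2}{4}.
$$

Appendix E contains the proof.

## 6 Conclusion

The convergence theorem for VAMO follows from the SGD descent inequality, a noise bound that is constant within each epoch, and one estimate of the snapshot gradient. This argument retains the full parameter range and the coefficients of the original theorem. It also allows longer epochs and treats any number of directions at once. Since it never uses variance reduction, it explains why the guarantee has the same order as that of constant-step SGD, which is the case $\alpha=0$ of (4).

## Appendix A. Second-Order Moment of the Noise

Fix an epoch, and write $\boldsymbol\xi_k=\mathbf v_k-\nabla f(\mathbf x_k)$ and $g_k=\|\nabla f(\mathbf x_k)\|_{\mathbb E}$. The *past* at step $k$ means everything drawn before $\mathcal I_k$, including the directions of the current epoch.

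**Proposition 1.** *Each $\boldsymbol\xi_k$ has mean zero given the past, and $\|\boldsymbol\xi_k\|_{\mathbb E}\le\varepsilon$, where $\varepsilon:=\nu+\sqrt a\,g_0$.*

*Proof.* Given the past, $\boldsymbol\xi_k$ is the mini-batch average of the fixed vectors

$$
\mathbf z_i=\nabla f_i(\mathbf x_k)-\nabla f(\mathbf x_k)-\alpha(\mathbf h_i-\bar{\mathbf h}).
$$

These sum to zero, which proves the first claim.

Two different draws in the batch have expected inner product $0$ with replacement, and $-\sum_i\|\mathbf z_i\|^2/(n(n-1))\le0$ without replacement. If $\delta_n=0$, then $\boldsymbol\xi_k=0$. Hence, for an independent uniform index $J$,

$$
\|\boldsymbol\xi_k\|_{\mathbb E}\le\sqrt{\delta_n/b}\;\|\mathbf z_J\|_{\mathbb E}\le\sqrt{\delta_n/b}\;\big(\sigma+\alpha\|\mathbf h_J\|_{\mathbb E}\big).
$$

The last step uses Assumption 2 and $\sum_i\|\mathbf h_i-\bar{\mathbf h}\|^2\le\sum_i\|\mathbf h_i\|^2$.

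Put $\mathbf w_i=\nabla f_i(\mathbf x_0)$. By (1), $\mathbf h_i$ is within $dL\mu/2$ of the average of the $q$ vectors $d\langle\mathbf w_i,\mathbf u_{i,j}\rangle\mathbf u_{i,j}$. Given $\mathbf x_0$, these are independent, with mean $\mathbf w_i$ and second moment $d\|\mathbf w_i\|^2$, because $\mathbb E[\mathbf u\mathbf u^\top]=I/d$. Their average thus has second moment $\kappa\|\mathbf w_i\|^2$. Therefore

$$
\|\mathbf h_J\|_{\mathbb E}\le\sqrt\kappa\,\|\mathbf w_J\|_{\mathbb E}+\frac{dL\mu}2\le\sqrt\kappa\,(g_0+\sigma)+\frac{dL\mu}2 .
$$

Substituting this into the previous display gives $\|\boldsymbol\xi_k\|_{\mathbb E}\le\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

*Proof.* Fix an epoch and put $P=\sum_kp_kg_k^2$.

**Descent.** By (1) and Proposition 1,

$$
\mathbb Ef(\mathbf x_{k+1})\le\mathbb Ef(\mathbf x_k)-\eta_kg_k^2+\tfrac L2\eta_k^2(g_k^2+\varepsilon^2).
$$

Summing over the epoch gives

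$$
\sum_k\gamma_kg_k^2+P\le\mathbb E[f(\mathbf x_0)-f(\mathbf x_m)]+\tfrac12LQ\varepsilon^2. \tag{5}
$$

**The snapshot gradient.** Choose $j\le\tau$ for which the number $g_j$ is smallest. We have $\mathbf x_0-\mathbf x_j=\sum_{k<j}\eta_k\nabla f(\mathbf x_k)+\sum_{k<j}\eta_k\boldsymbol\xi_k$. The $\boldsymbol\xi_k$ are martingale differences, so the last sum has mean-square norm at most $\sqrt Q\,\varepsilon$. Since $\nabla f$ is $L$-Lipschitz,

$$
g_0\le g_j+L\sum_{k<\tau}\eta_kg_k+L\sqrt Q\,\varepsilon\le\sqrt{2WP}+L\sqrt Q\,\varepsilon. \tag{6}
$$

For the second inequality, $g_j^2\le P/\sum_{k\le\tau}p_k$ by the choice of $j$, and $(\sum_{k<\tau}\eta_kg_k)^2\le P\sum_{k<\tau}\eta_k^2/p_k$ by Cauchy–Schwarz.

**Solving for the noise level.** Let $t=L\sum_{k<\tau}\eta_k$. Since $p_k\le\eta_k-\frac L2\eta_k^2\le\min\{\eta_k,\frac1{2L}\}$, we have $W\ge L\big(\frac1{t+1/2}+t\big)\ge\frac32L$. Thus (2) implies $4aL^2Q\le\frac13$. By (6) and (2),

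$$
\varepsilon^2\le2\nu^2+2ag_0^2\le2\nu^2+8aWP+4aL^2Q\,\varepsilon^2\le2\nu^2+\frac P{LQ}+\frac{\varepsilon^2}3 .
$$

Hence $\frac12LQ\varepsilon^2\le\frac32LQ\nu^2+\frac34P\le\chi_m+P$. Inserting this into (5) cancels $P$ and leaves

$$
\bar\gamma\sum_kg_k^2\le\mathbb E[f(\mathbf x_0)-f(\mathbf x_m)]+\chi_m .
$$

Sum over the $S$ epochs and divide by $T\bar\gamma$. ∎

## Appendix C. Proof of Corollary 1

*Proof.* We first compare the error terms. If $\delta_n=0$, then $\chi_k=0$. Otherwise $1\le|1-\alpha|+\alpha\sqrt d$ and Cauchy–Schwarz give

$$
\begin{aligned}
b\nu^2&\le\Big(|1-\alpha|\sigma+2\alpha\sqrt d\,\sigma+\frac{\alpha dL\mu}2\Big)^2\\
&\le\Big(\frac14+\frac1{24}+\frac1{36}\Big)\big(4(1-\alpha)^2\sigma^2+96d\alpha^2\sigma^2+9\alpha^2d^2L^2\mu^2\big).
\end{aligned}
$$

The first factor is less than $\frac13$ and $c_{k+1}\ge0$, so $\chi_k\le\chi_k^{\rm CM}$.

Next let $p_k=\eta_k-\frac L2\eta_k^2-\gamma_k^{\rm CM}$. Since $2\alpha^2-2\alpha+1\ge\frac12$, the definitions give

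$$
p_k\ge\Big(\frac L2+48aL\Big)\eta_k^2+\frac{c_{k+1}\eta_k(1+\beta_k\eta_k)}{\beta_k},\qquad
c_k\ge(1+\beta_k\eta_k)c_{k+1}+24aL^3\eta_k^2. \tag{7}
$$

In particular $p_k>0$. Condition (2) is trivial if $a=0$, so assume $a>0$. Then $c_k>0$ for all $k<m$.

Let $\tau$ be the first index with $\sum_{k\le\tau}\eta_k^2\ge Q/2$. Then also $\sum_{k\ge\tau}\eta_k^2\ge Q/2$, so (7) gives

$$
\sum_{k\le\tau}p_k\ge24aLQ,\qquad c_\tau\ge12aL^3Q .
$$

Using the two parts of (7) in turn,

$$
\sum_{k<\tau}\frac{\eta_k^2}{p_k}
\le\sum_{k<\tau}\Big(\frac1{c_{k+1}}-\frac1{(1+\beta_k\eta_k)c_{k+1}}\Big)
\le\sum_{k<\tau}\Big(\frac1{c_{k+1}}-\frac1{c_k}\Big)
\le\frac1{c_\tau}. \tag{8}
$$

Therefore $aLQW\le\frac1{24}+\frac1{12}=\frac18$, which is (2). ∎

*Remark.* The product $\big(\sum_{k<\tau}\eta_k^2/p_k\big)\big(\sum_{k\ge\tau}\eta_k^2\big)$ controlled here is the quantity in Muckenhoupt's (1972) criterion for weighted Hardy inequalities, although we use no such inequality. For constant steps $\eta_k=\rho/L$, we have $\tau\ge m/2-1$ and $p_k\le\eta_k$. Then (8) shows that positivity of the $\gamma_k^{\rm CM}$ forces $6a\rho^3m(m-2)\le1$. With $a=1/(bd)$, this is the restriction $m=O(\sqrt{bd})$ mentioned in Section 4.2.

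## Appendix D. Proof of Corollary 2

*Proof.* Write $\eta=\rho/L$. Take $p_k=\eta/4$ and $\tau+1=\min\{m,\lceil1/\rho\rceil\}$. Then $\gamma_k=\eta(\frac34-\frac\rho2)\ge\eta/4$, and

$$
W=4L\Big(\frac1{(\tau+1)\rho}+\tau\rho\Big)\le4L\Big(\frac1{m\rho}+2\Big).
$$

Since $Q=m\eta^2$, we get $8aLQW\le32a\rho(1+2m\rho)\le1$. Theorem 1 now gives (4).

For the particular parameters, $a\le1/(bd)$, so $32a\rho$ and $64am\rho^2$ are each at most $\frac12$. Moreover

$$
b\nu^2\le\Big(2\sigma+\frac L{2\sqrt T}\Big)^2\le8\sigma^2+\frac{L^2}{2T}.
$$

Substitute this into (4). ∎

## Appendix E. Proof of Theorem 2

*Proof.* (i) Here $\kappa\alpha^2=q(q+d-1)/d^2\le2q/d\le2$. Thus $a\le2q/(bd)$, and (4) applies with

$$
b\nu^2\le\Big((1+\sqrt2)\sigma+\frac L{2\sqrt T}\Big)^2\le12\sigma^2+\frac{L^2}{2T}.
$$

(ii) Fix a unit vector $\mathbf e$, and let $f_1(\mathbf x)=\frac12\|\mathbf x+\mathbf e\|^2$ and $f_2(\mathbf x)=\frac12\|\mathbf x-\mathbf e\|^2$. Then $L=\sigma=1$ and $\nabla f(\mathbf x)=\mathbf x$.

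Condition on the snapshot $\mathbf x_0$, and put $\mathbf w_1=\mathbf x_0+\mathbf e$ and $\mathbf w_2=\mathbf x_0-\mathbf e$. The estimate $\mathbf h_i$ is the average of $d$ independent copies of

$$
d\langle\mathbf w_i,\mathbf u\rangle\mathbf u+\tfrac{d\mu}2\mathbf u .
$$

The first term is even in $\mathbf u$ and the second is odd, so they are uncorrelated. Hence the conditional variance of $\mathbf h_i$, meaning the trace of its covariance, is at least $\frac{d-1}d\|\mathbf w_i\|^2\ge\frac12\|\mathbf w_i\|^2$.

Since $\alpha=b=1$, we have $\boldsymbol\xi_k=\pm\big(\mathbf e-\frac12(\mathbf h_1-\mathbf h_2)\big)$. The estimates $\mathbf h_1$ and $\mathbf h_2$ are conditionally independent, so

$$
\mathbb E\|\boldsymbol\xi_k\|^2\ge\tfrac18\,\mathbb E\big[\|\mathbf w_1\|^2+\|\mathbf w_2\|^2\big]\ge\tfrac14 .
$$

Now $\mathbf x_{k+1}=(1-\rho)\mathbf x_k-\rho\boldsymbol\xi_k$, and $\boldsymbol\xi_k$ is centered given the past. Therefore $\mathbb E\|\nabla f(\mathbf x_{k+1})\|^2\ge\rho^2/4$. Each of the $T$ candidates for $\bar{\mathbf x}$, except the starting point, results from such an update. This proves the claim. ∎
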